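# The Exact Bit Rate of Error-Bounded Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search systems rank candidates with short codes and then compute a few exact distances. We determine how many bits such a system needs if, for every query, its $i$-th answer must be within a factor $1/\delta$ of the true $i$-th nearest distance. Consider $n$ points in $\mathbb R^d$ with aspect ratio $\Delta$, where $d\gg\log n+\log\log\Delta$. With no exact distances, the optimal number of bits per coordinate is
$$b_0(\delta)=\log_2\frac{1+\delta^2}{1-\delta^2}.$$
With $t$ exact distances per answer, where $1\ll t\ll\min(n,d)$, it is
$$b_\infty(\delta)=\log_2\frac1{1-\delta^2}.$$
One polynomial-time construction attains both rates on every dataset. It quantizes the data through the Laplacian of a graph whose effective resistances are essentially at most the squared distances. One code per vertex then describes all pairwise differences as accurately as a separate optimal code for each pair would.

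## 1 Introduction

Approximate nearest neighbor (ANN) search is usually evaluated by recall, which does not measure how bad a wrong answer is. Xiang et al. [1] ask instead for a distance guarantee at every rank and for every query in $\mathbb R^d$. They study a graph index for this purpose, the $\delta$-EMG, and obtain their fastest search from a quantized variant, the $\delta$-EMQG. This variant stores a $d$-bit code per edge and uses the original vectors to *probe* promising candidates.

Their theorems concern exact distances. This leaves two questions about the quantized design. What error bound can a given number of bits support, and how much does probing help?

**We answer both questions, including the leading constant.** An index with $b+o(1)$ bits per coordinate can name $tk$ candidates that contain a top-$k$ answer with approximation factor
$$\sqrt{\frac{2^b+1/t}{2^b-1}}+o(1).$$
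For $t=1$ the candidates are the answer, so the original vectors can be discarded. **The factor is optimal for $t=1$ and in the limit of large $t$.**

| Bits per coordinate | No probes (optimal) | $t=4$ (achievable) | Large $t$ (optimal) |
|---|---|---|---|
| 1 | $\sqrt3$ | 1.500 | $\sqrt2$ |
| 2 | 1.291 | 1.190 | 1.155 |
| 4 | 1.065 | 1.041 | 1.033 |

Probing therefore saves $\log_2(1+\delta^2)$ bits per coordinate, which is always less than one bit. To our knowledge, no earlier work determines either rate for worst-case datasets.

The contributions fall into three parts.

**Models.** We define *faithful codes*, whose error on each pairwise difference is proportional to the length of that difference. One inequality (Lemma 1) turns this property into search guarantees for all $t$.

**Algorithms.** We construct faithful codes from a weighted graph with $O(n\log n)$ edges (Theorem 1). We then give a probing search with the factor above (Theorem 2). The guarantee holds for all queries at once and needs no assumption about local optima.

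**Lower bounds.** We prove matching bounds for arbitrary indexes with unlimited computation (Theorems 3 and 4). They hold already at constant aspect ratio. The second allows adaptive probes that return whole vectors.

## 2 Related Work

### 2.1 Non-Graph-Based Compression

**Metric sketches.** The closest results are those of Indyk and Wagner. They determine, up to constant factors, the space needed for all distances within a dataset [2]. For $(1+\epsilon)$-ANN they give sketches whose leading term is $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits, or $O(n(d+\log n)\log(1/\epsilon))$ without dimension reduction [3]. Those sketches succeed with high probability on queries fixed in advance, and their constants are not determined. We require correctness on all queries, which makes a linear dependence on $d$ necessary.

**Quantizing single vectors.** The bounds of [4, 5, 6] concern additive error for normalized vectors. Pagh and Sivertsen [7] determine the space for deterministic inner product filters up to an additive $\Theta(d)$ bits per vector. Additive error does not separate points that are much closer to each other than to the origin. Recent work also analyzes comparison errors and re-ranking under statistical assumptions [8, 9].

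**Identification rates.** Ingber, Courtade and Weissman [10] find the exact rate for testing a fixed distance threshold, with no false negatives and rare false positives, for independent Gaussian data and queries. For equal variances and a threshold of $\delta$ times the typical distance, their rate is $b_\infty(\delta)$. That constant is theirs, as is the use of spherical isoperimetry to prove a converse. We show that it also governs search on arbitrary data, for arbitrary queries, at all scales at once.

### 2.2 Graph-Based Methods

**Proximity graphs.** Worst-case guarantees for graph search appear in [11, 12, 13], and for top-$k$ search in [14]. They use exact distances. SymphonyQG [15] and $\delta$-EMQG [1] attach codes to edges, so their code storage grows with the degree.

**Techniques used here.** Our graph is a D-optimal design [16], computed by an iteration of the kind used in [17]. A similar Laplacian arises in maximum entropy unfolding [18], and quantizing after a Laplacian transform is known in mesh compression [19]. We also use Delaunay rounding [20], tournaments for imprecise comparisons [21], and an exchange argument in the spirit of [22]. Recovering the position of a cluster from a nearby query is an idea from [3].

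## 3 Preliminaries

A dataset is a sequence $v_1,\dots,v_n\in\mathbb R^d$ with $1\le\|v_i-v_j\|\le\Delta$ for $i\ne j$, where $n\ge2$ and $\Delta\ge4$. Logarithms are to base 2. Running times count real arithmetic operations, including square roots and floors.

| Notation | Description |
|---|---|
| $r_i$ | Distance from the query $q$ to $v_i$ |
| $r_{(i)}$ | The $i$-th smallest of these distances |
| $b>0$ | Target number of bits per coordinate |
| $s,\lambda,\sigma$ | $s=2^{-b}$, $\lambda=1-s^2$, $\sigma^2=s^2/\lambda$ |
| $\eta$ | An accuracy parameter, at most $1/10$ and small in terms of $b$ |
| $O(\cdot)$, $O_\eta(\cdot)$ | Constants depend only on $b$, or only on $b$ and $\eta$ |

### 3.1 Error-Bounded Search on Codes

**Definition 1 (Error-bounded answer, after [1]).** A set of $k$ labels has *factor* $c$ if its $i$-th closest member is within $c\,r_{(i)}$ of $q$ for each $i\le k$. For $\delta\in(0,1)$, it is *$\delta$-error-bounded* if it has factor $1/\delta$.

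**Definition 2 (Index and probes).** An *index* is a bit string computed from the dataset. A search procedure receives the index, $q$ and $k$, and outputs labels. It knows $n,d,\Delta$ and the fixed parameters. Its only other access to the data is to *probe* a label $i$.

In our algorithm a probe returns $r_i$. In our lower bounds it returns $v_i$, and the search may be any Borel measurable procedure.

**Hardness of quantizing with an error bound.** To compare $v_i$ with $v_j$ for every query, the error must be proportional to $\|v_i-v_j\|$. One code per edge achieves this on the edges of a graph, but multiplies the space by the degree. Coding only a spanning tree lets errors accumulate between close points joined by a long path.

### 3.2 Tools

Besides the inequalities of Hoeffding, Bernstein and Kraft, we use three published results.

**Fact 1 ([2, Theorem 1.2]).** In expected polynomial time one can compute $O(\eta^{-2}n\log n+n\log\log\Delta)$ bits from which a deterministic polynomial-time decoder obtains symmetric estimates
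$$\|v_i-v_j\|\le D_{ij}\le(1+\eta)\|v_i-v_j\|\quad\text{for all }i,j.\tag{1}$$
This form follows by rescaling the two-sided estimates of [2] and repeating the encoder until it succeeds.

**Fact 2 (Rogers [23]).** As $B\to\infty$, there are lattice coverings of $\mathbb R^B$ by equal balls with density $2^{o(B)}$.

**Fact 3 (see [24]).** On the unit sphere $\mathbb S^{d-1}$, caps minimize the measure of every neighborhood among sets of a given measure. For $0\le\beta<1$, the cap $\{y:y_1\ge\beta\}$ has normalized measure at most $e^{-\beta^2d/2}$.

## 4 How to Achieve Error-Bounded Search on Codes

### 4.1 Faithful Codes

We first state what the search needs from an index.

**Definition 3 (Faithful code).** A faithful code provides estimates $D_{ij}$ satisfying (1), and all differences $\hat v_i-\hat v_j$ of some vectors $\hat v_i=v_i+z_i$. For all labels $i,j,i',j'$, these satisfy
$$\|z_i-z_j\|^2\le(\sigma^2+O(\eta))\,\|v_i-v_j\|^2,\tag{2}$$
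$$|\langle z_i-z_j,\;v_{i'}-v_{j'}\rangle|\le O(\eta)\,\|v_i-v_j\|\,\|v_{i'}-v_{j'}\|.\tag{3}$$
For every query $q$ and labels $p,i$, it also provides a *score* $S_p(i)$ with $|S_p(i)|=O(D_{ip}^2/\eta)$ and
$$S_p(i)=r_i^2-r_p^2-2\langle z_i-z_p,\;q-v_p\rangle\pm O(\eta)(r_i^2+r_p^2).\tag{4}$$

We call $p$ the *pivot*. Note that $S_p(p)=0$. Since $1+\sigma^2=1/\lambda$, conditions (2) and (3) give
$$\lambda\|\hat v_i-\hat v_j\|^2\le(1+O(\eta))\|v_i-v_j\|^2.\tag{5}$$

### 4.2 Comparing a Point with a Group

A query may be aligned with the errors $z_i$, so the inner product in (4) need not be small. The next lemma limits how much it can hide. For a distribution $\mu$ on labels, define
$$K(i,j)=A\,D_{ij}^2-\frac{\lambda^2}{s}\|\hat v_i-\hat v_j\|^2,\qquad A=\frac\lambda s-s+s^2,$$
$$g_\mu(i)=\lambda S_p(i)+\mathbb E_{j\sim\mu}K(i,j).$$
Both can be computed from the code and the query.

**Lemma 1.** For all $q,p,i$ and $\mu$, with expectations over $j\sim\mu$,
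$$r_i^2-(1-s)\,\mathbb E r_j^2\;\ge\;g_\mu(i)-\mathbb E g_\mu(j)-O(\eta\omega),\qquad\text{where }\omega=r_i^2+r_p^2+\mathbb E r_j^2 .$$

*Proof.* Put
$$\bar v=\mathbb Ev_j,\qquad y=q-\bar v,\qquad u=v_i-\bar v,\qquad \hat u=\hat v_i-\mathbb E\hat v_j.$$
Let $a=\mathbb E\|v_j-\bar v\|^2$ and $\hat a=\mathbb E\|\hat v_j-\mathbb E\hat v_j\|^2$. Write $\approx$ for equality up to $O(\eta\omega)$.

We have $\|v_j-v_{j'}\|\le r_j+r_{j'}$ for all labels. Averaging (3) therefore gives
$$\langle\hat u-u,u\rangle\approx0,\qquad\langle\hat u-u,\bar v-v_p\rangle\approx0.\tag{6}$$
A variance is half the mean squared distance between two independent samples. Hence (5) gives $\lambda\hat a\le a+O(\eta\omega)$.

The true distances satisfy
$$r_i^2=\|y\|^2-2\langle u,y\rangle+\|u\|^2,\qquad\mathbb Er_j^2=\|y\|^2+a.$$
By (4) and (6),
$$S_p(i)-\mathbb ES_p(j)\approx\|u\|^2-a-2\langle\hat u,y\rangle.$$
For independent $j,j'\sim\mu$, (1) gives
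$$\mathbb EK(i,j)-\mathbb EK(j',j)\approx A(\|u\|^2-a)-\frac{\lambda^2}s(\|\hat u\|^2-\hat a).$$

Let $G=r_i^2-(1-s)\mathbb Er_j^2-g_\mu(i)+\mathbb Eg_\mu(j)$. The choice of $A$ ensures that $1-\lambda-A=(1-2\lambda)/s$ and $\lambda+A-1+s=\lambda/s$. Substituting,
$$G\approx s\|y\|^2-2\langle u-\lambda\hat u,y\rangle+\frac{(1-2\lambda)\|u\|^2+\lambda^2\|\hat u\|^2}{s}+\frac\lambda s(a-\lambda\hat a).$$
By (6), the numerator of the third term is $\approx\|u-\lambda\hat u\|^2$. Thus
$$G\approx\frac1s\,\|sy-u+\lambda\hat u\|^2+\frac\lambda s(a-\lambda\hat a)\ge-O(\eta\omega).\qquad\square$$

Two tasks remain. We must build a faithful code with about $b$ bits per coordinate, and choose a small group for which the right side of Lemma 1 is nearly nonnegative.

## 5 Algorithms for Faithful Codes

By appending zero coordinates to the data and queries, we may assume that $d$ is a multiple of a constant $B$ chosen below and that $d\ge C_0\log n$ for a large $C_0=C_0(b,\eta)$. This costs $O_\eta(n\log n)$ additional bits.

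### 5.1 Construction of the Graph

Let $m=n-1$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, put $e_n=0$, and write $\chi_{ij}=e_i-e_j$. Nonnegative edge weights $w_{ij}$ with connected support define a positive definite grounded Laplacian and its effective resistances:
$$L=\sum_{i<j}w_{ij}\chi_{ij}\chi_{ij}^{\top},\qquad R_{ij}=\chi_{ij}^{\top}L^{-1}\chi_{ij}.$$
In the next lemma, the first condition will bound the code length and the second will bound the error.

**Lemma 2.** From $D$ alone, a deterministic polynomial-time algorithm finds such weights, with $O(\eta^{-2}n\log n)$ edges, satisfying
$$\sum_{i<j}w_{ij}D_{ij}^2=m,\qquad R_{ij}\le(1+\eta)D_{ij}^2\ \text{ for all }i,j.$$

*Proof.* Start with a minimum spanning tree for $D$, giving each tree edge weight $D_{ij}^{-2}$. Call its Laplacian $L_0$. The first condition holds. Each edge on the tree path from $i$ to $j$ has length at most $D_{ij}$, so $\chi_{ij}^\top L_0^{-1}\chi_{ij}\le mD_{ij}^2$.

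Put $\alpha=\eta/2$. While some pair violates the second condition, add $\alpha/D_{ij}^2$ to its weight and multiply all weights by $m/(m+\alpha)$. This preserves the first condition. It multiplies $\det L$ by
$$\Big(1+\frac{\alpha R_{ij}}{D_{ij}^2}\Big)\Big(1+\frac\alpha m\Big)^{-m}\ge(1+\alpha+2\alpha^2)e^{-\alpha}\ge1+\frac{\alpha^2}2 .$$
At all times, $\operatorname{tr}(L_0^{-1}L)\le m\sum w_{ij}D_{ij}^2=m^2$. The AM–GM inequality gives $\det L\le m^m\det L_0$. So there are $O(\eta^{-2}n\log n)$ steps, each adding at most one edge. $\square$

**Example 1.** Take $D$ exact. For unit-spaced points on a line, the path with unit weights satisfies both conditions. For a regular simplex of side 1, the complete graph with weights $2/n$ does. The first corresponds to coding consecutive differences, and the second to coding offsets from the centroid.

### 5.2 Quantization on the Graph

We need an unbiased quantizer whose cost depends only on second moments. Put $\rho^2=\sigma^2B/d$ and $\tau^2=(1+\sigma^2)/d$.

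**Lemma 3.** For $B$ large in terms of $\eta$, there is a lattice translate $\mathcal C\subset\mathbb R^B$ with the following properties.

1. Each $y\in\mathbb R^B$ is the mean of a random $c\in\mathcal C$ with $\|c-y\|\le2\rho$ and $\mathbb E\|c-y\|^2\le\rho^2$.
2. There is a prefix code for $\mathcal C$ in which $c$ has length at most
$$(b+\eta)B+\frac{\log e}2\Big(\frac{\|c\|^2}{\tau^2}-B\Big).$$

*Proof.* Scale the lattice $\Lambda$ of Fact 2 to covering radius $\rho$. By Stirling's formula,
$$\det\Lambda\ge(2\pi e\rho^2/B)^{B/2}\,2^{-o(B)}.$$
Let $\varphi$ be the density of $N(0,\tau^2I_B)$. Over a uniformly random translate $\mathcal C$, the sum $\sum_{c\in\mathcal C}\varphi(c)\det\Lambda$ has mean 1. Fix a translate for which it is at most 1. Kraft's inequality gives a prefix code with lengths
$$\lceil-\log(\varphi(c)\det\Lambda)\rceil\le\frac B2\log\frac{B\tau^2}{\rho^2}+\frac{\log e}2\Big(\frac{\|c\|^2}{\tau^2}-B\Big)+o(B).$$
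Since $B\tau^2/\rho^2=s^{-2}$, this proves property 2.

The point $y$ lies in a Delaunay cell of $\mathcal C$. The vertices of that cell lie on an empty sphere, with some center $o$ and radius at most $\rho$. Write $y$ as a convex combination of the vertices, and sample $c$ with those weights. Then $\|c-y\|\le2\rho$, and
$$\mathbb E\|c-y\|^2=\mathbb E\|c-o\|^2-\|y-o\|^2\le\rho^2.\qquad\square$$

> **Algorithm 1: Construct a faithful code**
>
> 1. Store the sketch of Fact 1.
> 2. Compute $L$ by Lemma 2, and its Cholesky factorization $L=U^\top U$.
> 3. Let $X$ have rows $v_i-v_n$ for $i\le m$, and set $Y=UX$.
> 4. Split each row of $Y$ into blocks of length $B$. Round all blocks independently by Lemma 3, and store the result $\hat Y$ with the prefix code.
> 5. Repeat step 4 until the conclusions of Lemma 4 hold.
> 6. Store the additional data of Lemma 5.

The decoder recomputes $U$ from $D$, so the graph needs no storage. Define $\hat v_n=v_n$, and let $\hat v_i-\hat v_n$ be row $i$ of $U^{-1}\hat Y$. The decoder then knows every difference $\hat v_i-\hat v_j$.

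**Lemma 4.** With probability at least $\eta/4$, step 4 uses at most $(b+O(\eta))nd$ bits and satisfies (2) and (3).

*Proof.* By (1) and Lemma 2,
$$\|Y\|_F^2=\sum_{i<j} w_{ij}\|v_i-v_j\|^2\le m.$$
There are $md/B$ blocks and rounding is unbiased, so $\mathbb E\|\hat Y\|_F^2\le m+m\sigma^2=md\tau^2$. Summing the bound of Lemma 3 shows that the expected length is at most $(b+\eta)md$. By Markov's inequality, the length is at most $(1+\eta)(b+\eta)md$ with probability at least $\eta/2$.

Let $F=\hat Y-Y$, and let $F_{a,h}$ be block $h$ of row $a$. For $i\neq j$, the vector $U^{-\top}\chi_{ij}$ has squared norm $R_{ij}$. Hence
$$z_i-z_j=\sqrt{R_{ij}}\;F^\top f$$
for a unit vector $f\in\mathbb R^m$ that does not depend on the rounding.

The $d/B$ blocks $\xi_h=\sum_af_aF_{a,h}$ of $F^\top f$ are independent, and $\mathbb E\|\xi_h\|^2\le\rho^2$. By Hoeffding's lemma, each coordinate of $\xi_h/\rho$ is subgaussian with variance parameter 4. Thus $\|\xi_h\|^2/\rho^2$ has subexponential norm $O(B)$. Bernstein's inequality gives
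$$\Pr\big[\|F^\top f\|^2>(1+\eta)\sigma^2\big]\le2e^{-c_1d}$$
for some $c_1=c_1(\eta,B)>0$.

Next fix a unit vector $x$ with blocks $x_h$. Then $\langle F^\top f,x\rangle$ is a sum of independent centered terms bounded by $2\rho|f_a|\,\|x_h\|$. Therefore
$$\Pr\big[|\langle F^\top f,x\rangle|>\eta\big]\le2e^{-\eta^2/(8\rho^2)}=2e^{-\eta^2d/(8\sigma^2B)}.$$

Apply these bounds to all pairs $i,j$ and all directions $x$ of pairwise differences. For large $C_0$, the total failure probability is at most $\eta/4$. Since $R_{ij}\le(1+\eta)^3\|v_i-v_j\|^2$, conditions (2) and (3) follow. $\square$

### 5.3 Locating the Query

A score involves $q-v_p$, but the decoder knows only differences of data points. We store the missing information modulo a period. A nearby query resolves the ambiguity, and a distant query does not need it resolved.

**Lemma 5.** Suppose (1), (2) and (3) hold. With $O_\eta(n\sqrt d\log^2d)$ further bits, the scores of Definition 3 can be computed in polynomial time.

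*Proof.* For $i\neq p$ we compute a number $T$ with $|T|=O(D_{ip}^2/\eta)$ and
$$T=\langle\hat v_i-\hat v_p,\;q-v_p\rangle\pm O(\eta)(r_i^2+r_p^2).\tag{7}$$
Then $S_p(i)=D_{ip}^2-2T$ satisfies (4), by expanding $r_i^2$ around $v_p$.

**Nets.** Order the labels greedily, always choosing the label whose minimum $D$-distance to the earlier ones is largest. Call that minimum $h_i$, with value $\infty$ for the first label. The values $h_i$ are nonincreasing along the order, and $D_{ij}\ge\min(h_i,h_j)$ for $i\ne j$.

For each power of two $\ell\in[1,2\Delta]$, let $N_\ell=\{i:h_i\ge\eta\ell\}$. Every label is within $D$-distance $\eta\ell$ of $N_\ell$. Form a graph $H_\ell$ on $N_\ell$ by joining distinct labels with $D_{ij}\le3\ell$, and delete its isolated vertices. The decoder can compute these graphs.

Call a vertex of $H_\ell$ *young* if $h_i\le7\ell$, and *old* otherwise. Two old vertices have $D$-distance above $7\ell$. They are therefore not adjacent, and by (1) they have no common neighbor. So there are at most as many old vertices as young ones. Each label is young at $O(\log(1/\eta))$ scales. Hence the graphs have $O_\eta(n)$ vertices in total.

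**Estimates on edges.** Fix an ordered edge $(p',i')$ of $H_\ell$, and put
$$x=\langle\hat v_{i'}-\hat v_{p'},\;q-v_{p'}\rangle.$$
Call the query *near* if $r_{p'}\le\ell/\eta$. By (5), a near query has $|x|\le M:=\kappa\ell^2/\eta$, where $\kappa\ge1$ depends only on $b$. We estimate $x$ to within $O(\eta\ell^2)$ for near queries. There are two cases.

*Case 1: $p'$ has degree below $\sqrt d$.* For each neighbor $i'$, store $\langle\hat v_{i'}-\hat v_{p'},v_{p'}\rangle$ modulo $4M$, to accuracy $\eta\ell^2$. The decoder subtracts this from $\langle\hat v_{i'}-\hat v_{p'},q\rangle$ and takes the representative in $[-2M,2M)$. For a near query, the result is $x\pm\eta\ell^2$. The total cost is $O_\eta(n\sqrt d)$ bits.

*Case 2: $p'$ has degree at least $\sqrt d$.* Choose a set of *anchors* so that every such vertex equals or neighbors an anchor. To do so, sample each vertex with probability $(\ln d)/\sqrt d$, and add the high-degree vertices left uncovered. Each is left uncovered with probability at most $1/d$. After a constant expected number of trials, only an $O((\log d)/\sqrt d)$ fraction of the vertices are anchors.

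Mark the anchors with one bit per vertex. For each anchor $c$, store every coordinate of $v_c$ modulo $6\ell/\eta$, to accuracy $\eta\ell/\sqrt d$. The total cost is $O_\eta(n\sqrt d\log^2d)$ bits.

Let $c$ be an anchor for $p'$. A near query has $\|q-v_c\|\le\ell/\eta+3\ell$. Taking in each coordinate the representative closest to $q$ therefore recovers $v_c$ to within $\eta\ell$. Now
$$x=\langle\hat v_{i'}-\hat v_{p'},q-v_c\rangle+\langle v_{i'}-v_{p'},v_c-v_{p'}\rangle+\langle z_{i'}-z_{p'},v_c-v_{p'}\rangle.$$
The first term is known to within $O(\eta\ell^2)$. The second is $(D_{i'p'}^2+D_{cp'}^2-D_{i'c}^2)/2\pm O(\eta\ell^2)$. The third is $O(\eta\ell^2)$ by (3).

In both cases, the decoder clips its estimate to $[-M,M]$. It does not need to know whether the query is near.

**Arbitrary pairs.** Choose $\ell$ with $\ell\le D_{ip}<2\ell$. Choose $i',p'\in N_\ell$ within $D$-distance $\eta\ell$ of $i,p$ respectively. By (1) and $\eta\le1/10$, these are distinct and adjacent in $H_\ell$. Let $T$ be the estimate for $(p',i')$. Then $|T|\le M=O(D_{ip}^2/\eta)$.

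If the query is near, (5) shows that replacing $i',p'$ by $i,p$ changes $x$ by $O(\eta\ell r_p+\eta\ell^2)$. Since $\ell=O(r_i+r_p)$, (7) follows.

Otherwise $r_p\ge\ell/(2\eta)$. Then $|T|\le\kappa\ell^2/\eta=O(\eta r_p^2)$, and the inner product in (7) is $O(\ell r_p)=O(\eta r_p^2)$. Again (7) follows. $\square$

**Theorem 1.** Every dataset has a faithful code of length at most
$$(b+O(\eta))\,nd+O_\eta\big(n(\log n+\log\log\Delta)\big).$$

*Proof.* Add the costs in Fact 1, Lemma 4 and Lemma 5. For large $C_0$, the last is at most $\eta nd$. $\square$

**Complexity of Algorithm 1.** Fix $b$ and $\eta$. Then $\mathcal C$ is a fixed lattice translate scaled by $d^{-1/2}$, so rounding a block is a problem of constant size. Every codeword used has norm at most $\sqrt m+2\rho$. There are polynomially many such codewords, and their prefix codes can be assigned in order of increasing norm. Step 4 runs $O(1/\eta)$ times in expectation. The expected time is therefore polynomial in $n$, $d$ and $\log\Delta$.

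### 5.4 Probing Search

For a multiset $J$ of labels, define
$$\Phi(J)=\lambda\sum_{j\in J}S_p(j)+\frac1{t+1}\sum_{\{j,j'\}\subseteq J}K(j,j').$$
The second sum runs over unordered pairs of positions in $J$.

> **Algorithm 2: Probing top-$k$ search**
>
> 1. Set $W=\{1,\dots,n\}$.
> 2. Repeat $k$ times, or until $W$ is empty: move the labels in Shortlist$(W)$ from $W$ to the candidate set.
> 3. If $t=1$, return the candidates. Otherwise probe them and return the closest $k$.
>
> **Function Shortlist$(W)$**
>
> 4. For $i<j$ in $W$, let $i$ beat $j$ if $S_i(j)\ge0$, and let $j$ beat $i$ otherwise.
> 5. Let $p$ be a label with the most wins, and let $J$ consist of $t$ copies of $p$.
> 6. While some $i\in W$ and $j\in J$ satisfy $\Phi(J+i-j)<\Phi(J)-\frac{\eta}{t+1}\max_{l\in J+i}D_{lp}^2$, replace $J$ by $J+i-j$.
> 7. Return $J$.

**Lemma 6.** Let $r_*=\min_{i\in W}r_i$. The multiset returned by Shortlist$(W)$ satisfies
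$$\frac1t\sum_{j\in J}r_j^2\le\Big(\frac{1+s/t}{1-s}+O(\eta)\Big)r_*^2 .$$

*Proof.* We first bound the distance to the pivot. Suppose that $j$ beats $i$. Apply Lemma 1 with $\mu$ uniform on $\{i,j\}$ and pivot $\min(i,j)$. The winner's score is at most the loser's, so $g_\mu(i)\ge g_\mu(j)$. Hence
$$r_i^2\ge\Big(\frac{1-s}2-O(\eta)\Big)(r_i^2+r_j^2),$$
which gives $r_j=O(r_i)$. In a tournament, a vertex with the most wins reaches every other vertex in at most two steps. Therefore $r_p=O(r_*)$.

Now let $i\in W$ attain $r_*$, and let $\mu$ be uniform on the $t+1$ positions of $J+i$. Since $K(j,j)=0$, each $j\in J+i$ satisfies
$$\Phi(J+i)-\Phi(J+i-j)=g_\mu(j).$$
No exchange is available when step 6 ends. Thus every $j\in J$ satisfies
$$g_\mu(j)-g_\mu(i)\le\frac{\eta}{t+1}\max_{l\in J+i}D_{lp}^2\le\eta\,\mathbb E_{l\sim\mu}D_{lp}^2=O(\eta\omega).$$
Here $\omega=O(r_*^2+\mathbb Er_j^2)$, because $r_p=O(r_*)$. Lemma 1 now gives $\mathbb Er_j^2\le(1+O(\eta))\,r_*^2/(1-s)$. Finally,
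$$\frac1t\sum_{j\in J}r_j^2=\frac{(t+1)\,\mathbb Er_j^2-r_*^2}{t}\le\Big(\frac{t+s}{t(1-s)}+O(\eta)\Big)r_*^2.\qquad\square$$

**Theorem 2.** For all $b,\epsilon>0$ there is a constant $C$ such that every dataset has an index of at most
$$(b+\epsilon)\,nd+Cn(\log n+\log\log\Delta)$$
bits with the following property. For every $q\in\mathbb R^d$, every $k\le n$ and every integer $t\ge1$, Algorithm 2 returns an answer with factor
$$(1+\epsilon)\sqrt{\frac{2^b+1/t}{2^b-1}}.$$
It makes no probes if $t=1$, and one batch of at most $tk$ probes otherwise.

*Proof.* Use Theorem 1 with $\eta$ small in terms of $b$ and $\epsilon$. Let $c$ be the displayed factor. By Lemma 6, each shortlist contains a point within $c$ times the nearest distance in the current set $W$.

Fix $i\le k$. It suffices to find $i$ candidates within $c\,r_{(i)}$ of $q$. If the true nearest $i$ points are all candidates, they suffice. Otherwise one of them stays in $W$ through all $k$ rounds. Each of the $k$ disjoint shortlists then contains a point within $c\,r_{(i)}$. $\square$

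**Complexity of Algorithm 2.** The bound on scores in Definition 3 gives
$$|\Phi(J)|=O\big((t/\eta)\max_{l\in J}D_{lp}^2\big).$$
Initially $\Phi=0$, and after the first exchange $\Phi<-\eta/(t+1)$. Each later exchange multiplies $|\Phi|$ by $1+\Omega(\eta^2/t^2)$. So a shortlist takes $O(t^2\eta^{-2}\log(t\Delta/\eta))$ exchanges. The search is deterministic and polynomial in $n$, $d$, $t$ and $\log\Delta$.

## 6 Lower Bounds

Both bounds hold already for $k=1$. In each, we show that a fixed bit string is correct for only a tiny fraction of random datasets. For $Q\subseteq\mathbb S^{d-1}$, write
$$Z_a(Q)=\{u\in\mathbb S^{d-1}:\langle u,y\rangle<a\text{ for all }y\in Q\}.$$

**Lemma 7.** Let $a>0$, $\beta\ge0$ and $a+\beta<1$. If $Q$ has at least the measure of the cap $\{y_1\ge\beta\}$, then $Z_a(Q)$ has measure at most $(a+\beta)^{d-1}$.

*Proof.* The set $Z_a(Q)$ avoids the open neighborhood of $Q$ of angular radius $\arccos a$. By Fact 3, its measure is at most that of a cap of angular radius
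$$\phi=\pi-\arccos a-\arccos\beta=\arcsin a+\arcsin\beta<\pi/2.$$
The convex hull of this cap lies in a ball of radius $\sin\phi\le a+\beta$. The claim follows because surface area is monotone under inclusion of convex bodies. $\square$

### 6.1 Search Without Probes

**Theorem 3.** For all $\delta\in(0,1)$ and $\epsilon>0$ there is a constant $C$ with the following property. If $n,\Delta\ge C$ and $d\ge C\log n$, then $\delta$-error-bounded search without probes requires at least $(b_0(\delta)-\epsilon)nd$ bits on some dataset.

*Proof.* Choose $a<1$ slightly larger than $(1-\delta^2)/(1+\delta^2)$. Then $\sqrt{2-2a}<\delta\sqrt{2+2a}$. Choose $\gamma\in(0,1/4]$ so small that
$$\sqrt{2-2a}+2\gamma<\delta\min\{\sqrt{2+2a}-2\gamma,\;1/\gamma-1\}.\tag{8}$$

**The dataset.** Fix a large constant $h$. Arrange the labels as the leaves of $\lfloor n/2^h\rfloor$ complete binary trees of depth $h$. Leftover labels form single-node trees. Place the roots at fixed points with pairwise distances in $[G,2G]$, where $G=4+1/\gamma$. Such points exist by Fact 3, because $d\ge C\log n$.

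An internal node at depth $j$ and position $o$ draws an independent uniform $u\in\mathbb S^{d-1}$. Its positive and negative children are placed at $o\pm\gamma^ju$. The data points are the positions of the leaves.

All descendants of this node are within $2\gamma^j$ of $o$. A leaf whose path separates from the node's at depth $j'<j$ is at distance at least $2\gamma^{j'}-4\gamma^{j'+1}\ge\gamma^{j-1}$ from $o$. Leaves of other trees are also at distance at least $\gamma^{j-1}$. The same estimates put all pairwise data distances in $[\gamma^h,2G+4]$. A fixed rescaling therefore gives a valid dataset.

**What one string can serve.** Fix an index string and an internal node. Consider the queries $q=o+\gamma^jy$ with $y\in\mathbb S^{d-1}$. Let $P$ be the set of $y$ for which the search returns a leaf below the positive child. This set depends only on the string and on the directions drawn at proper ancestors.

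Suppose that $\langle u,y\rangle\ge a$. In units of $\gamma^j$, the distance from $q$ is:

- at most $\sqrt{2-2a}+2\gamma$ to each leaf below the positive child;
- at least $\sqrt{2+2a}-2\gamma$ to each leaf below the negative child;
- at least $1/\gamma-1$ to every other leaf.

By (8), a correct string must have $y\in P$. Symmetrically, $\langle-u,y\rangle\ge a$ forces $y\notin P$.

Correctness therefore requires both $u\in Z_a(\mathbb S^{d-1}\setminus P)$ and $-u\in Z_a(P)$. Either $P$ or its complement has measure at least $1/2$. By Lemma 7 with $\beta=0$, the requirement has conditional probability at most $a^{d-1}$.

Reveal the directions from the roots downward. There are $N\ge(1-2^{-h})n-2^h$ internal nodes, so the string is correct with probability at most $a^{(d-1)N}$. If every dataset has a correct string of at most $I$ bits, then $2^{I+1}a^{(d-1)N}\ge1$. Hence
$$I\ge(d-1)N\log(1/a)-1.$$
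Take $a$ close enough to its lower limit, then $h$ large, then $C$ large. $\square$

### 6.2 Search With Probes

**Theorem 4.** For all $\delta\in(0,1)$ and $\epsilon>0$ there is a constant $C$ with the following property. If $n\ge C$ and $d\ge C\log n$, then $\delta$-error-bounded top-1 search with at most $\min(n,d)/C$ adaptive probes requires at least $(b_\infty(\delta)-\epsilon)nd$ bits on some dataset.

*Proof.* We combine Lemma 7 with the standard cell-sampling argument. Choose $a$ slightly larger than $1-\delta^2$. Then choose a small $\beta>0$ such that
$$a+\beta<1,\qquad1-a<\delta^2(1-\beta).$$
Fix a small $\gamma>0$. Let $t$ bound the number of labels that the search probes or returns. For large $C$, we have $t\le\gamma n/2$ and $\frac12(\gamma/2)^t\ge e^{-\beta^2d/2}$.

Draw $v_1,\dots,v_n$ independently and uniformly from $\mathbb S^{d-1}$. By Fact 3, with probability at least $1/2$ all pairwise distances lie in $[1,2]$.

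For a string $\pi$ and a set $U$ of $\lceil\gamma n\rceil$ labels, define $Q(\pi,U)$ to be the set of unit queries on which the search

- probes only labels in $U$, and
- returns some $j\in U$ with $\langle q,v_j\rangle\le\beta$.

This set is determined by $\pi$, $U$ and the vectors with labels in $U$.

Consider a dataset with distances in $[1,2]$, and let $\pi$ be its index. By Fact 3, at least half of all unit queries have $\langle q,v_j\rangle\le\beta$ for every $j$. For each such query, a random $U$ contains all the labels used with probability at least $(\gamma/2)^t$. So for some $U$, the set $Q(\pi,U)$ has measure at least $e^{-\beta^2d/2}$.

For $q\in Q(\pi,U)$ and every label $i$, correctness gives
$$2-2\langle q,v_i\rangle\ge\delta^2(2-2\beta)>2-2a.$$
Thus every $v_i$ lies in $Z_a(Q(\pi,U))$.

Now fix $\pi$ and $U$ in advance, and condition on the vectors with labels in $U$. Suppose $Q(\pi,U)$ has measure at least $e^{-\beta^2d/2}$. By Fact 3 and Lemma 7, the other vectors all lie in $Z_a(Q(\pi,U))$ with probability at most $(a+\beta)^{(d-1)(n-\lceil\gamma n\rceil)}$. A union bound over strings of at most $I$ bits and over sets $U$ gives
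$$\tfrac12\le2^{I+1}\,2^n\,(a+\beta)^{(d-1)(n-\lceil\gamma n\rceil)}.$$
Take logarithms. Choosing $a+\beta$ close to $1-\delta^2$, $\gamma$ small and $C$ large proves the claim. $\square$

### 6.3 The Exact Rates

**Corollary 1.** Fix $\delta\in(0,1)$. Let $n,\Delta\to\infty$ with $\log n+\log\log\Delta=o(d)$. The least worst-case size of an index that gives $\delta$-error-bounded answers for all queries and all $k$ is
$$\Big(\log\frac{1+\delta^2}{1-\delta^2}+o(1)\Big)nd$$
without probes. If $tk$ probes are allowed, where $t\to\infty$ and $t=o(\min(n,d))$, it is
$$\Big(\log\frac{1}{1-\delta^2}+o(1)\Big)nd.$$

*Proof.* Theorems 3 and 4 give the lower bounds. For the upper bounds, fix any $b$ above the claimed rate. With $\epsilon$ small enough, the factor in Theorem 2 is below $1/\delta$, for $t=1$ in the first case and for all large $t$ in the second. The additive term in the index size is $o(nd)$. $\square$

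## 7 Conclusion

We determined the leading constant in the space needed for error-bounded search on arbitrary high-dimensional data, both without probes and with a moderate number of them. The main tool is a graph that controls the quantization error of every pair while using one code per vertex.

The results are asymptotic and concern stored size. We have not optimized the lower-order terms or evaluated the construction experimentally. The search takes polynomial time and working memory, and we do not know whether the same rates allow sublinear query time. Two further questions remain open: whether the $1/t$ term in Theorem 2 is optimal for each fixed $t\ge2$, and whether Theorem 4 extends to many more than $d$ probes.
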